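# Near-Tight Deterministic Complexity of Nonconvex-PL Minimax Optimization at Every Coupling Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot quantization trains a quantized model against an adversarial generator. Zhu et al. (2023) analyze this game as a nonconvex minimax problem whose inner maximization satisfies the Polyak–Łojasiewicz (PL) condition. Their smoothness assumption bounds each player's own curvature but not the coupling between the players. We determine what the coupling costs for unconstrained problems with exact gradients. Let $\kappa$ be the PL condition number and $K$ the normalized coupling constant. We prove that deterministic first-order methods need $\Omega(\mathcal C\,l_\omega\Gamma/\epsilon^2)$ queries to reach an $\epsilon$-stationary point, where $l_\omega$ is the primal smoothness and $\Gamma$ bounds the initial primal and dual gaps. As $K$ grows, $\mathcal C$ passes through five regimes: $1$, $K^2\kappa^2$, $\kappa$, $\kappa\sqrt K$ and $K\sqrt\kappa$. The bound holds in high dimension, for $\kappa$ above an absolute constant and small $\epsilon$. We also give algorithms that match it up to a factor $O(\log^4(2+K\kappa))$, with no bilinearity assumption.

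## 1 Introduction

When the training data of a language model cannot be shared, its quantized copy can be fitted on synthetic inputs. In the ZSAQ framework of Zhu et al. (2023), a generator with parameters $\theta$ looks for inputs on which the two models disagree, and the quantized weights $\omega$ are trained to remove the disagreement. This leads to
$$\min_\omega\ \Phi(\omega),\qquad \Phi(\omega)=\max_\theta f(\omega,\theta).$$
They analyze a descent–ascent method, SAM-SGA, under a $\mu$-PL condition in $\theta$. Without noise or rounding, their bound gives $\|\nabla\Phi\|\le\epsilon$ after order $\kappa^2/\epsilon^2$ steps.

Their Assumption 4.1 says that $\nabla_\omega f$ is Lipschitz in $\omega$ and that $\nabla_\theta f$ is Lipschitz in $\theta$. Call these constants $l_\omega$ and $l_\theta$. A third constant $l_\times$ measures how strongly one player's move changes the other player's gradient. It does not appear in the assumption, although the proofs borrow lemmas that need it. We ask for the best possible rate as a function of
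$$\kappa=\frac{l_\theta}{\mu},\qquad K=\frac{l_\times}{\sqrt{l_\omega l_\theta}}.$$

At $K=1$ the answer is $\kappa$, in units of $l_\omega\Gamma/\epsilon^2$ (Yang et al., 2022; Pan and Li, 2026). Rescaling those results leaves two gaps: ❶ between $\kappa$ and $K^2\kappa$ for strong coupling, and ❷ between $1+K^2\kappa$ and $\kappa$ for weak coupling. We close both up to logarithms.

| Coupling | Rescaled earlier lower bound | Rescaled earlier upper bound | $\mathcal C(K,\kappa)$, this paper |
|---|---|---|---|
| $K\le\kappa^{-1}$ | $1$ | $\kappa$ | $1$ |
| $\kappa^{-1}\le K\le\kappa^{-1/2}$ | $1$ | $\kappa$ | $K^2\kappa^2$ |
| $\kappa^{-1/2}\le K\le1$ | $K^2\kappa$ | $\kappa$ | $\kappa$ |
| $1\le K\le\kappa$ | $\kappa$ | $K^2\kappa$ | $\kappa\sqrt K$ |
| $K\ge\kappa$ | $\kappa$ | $K^2\kappa$ | $K\sqrt\kappa$ |

*Table 1: Dimension-free complexity of deterministic methods with exact gradients, in units of $l_\omega\Gamma/\epsilon^2$. The last column is tight up to $O(\log^4(2+K\kappa))$ under the conditions of Section 4.*

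The paper makes three contributions. (1) We prove the lower bound $\kappa\sqrt K$. For $1\ll K\ll\kappa$ it exceeds both the known PL bound $\kappa$ and the bound $K\sqrt\kappa$ given by a strongly concave instance. (2) We show that the cost $\kappa$ persists down to $K=\kappa^{-1/2}$, and we find the exact order below that point. (3) We give matching algorithms. For $K\ge\kappa$ they attain the accelerated dependence $\sqrt\kappa$, up to logarithms, under the PL condition alone.

## 2 Related Works

**Nonconvex minimax optimization.** With one joint smoothness constant, Li et al. (2021) and Zhang et al. (2021) prove the lower bound $\sqrt\kappa$ under strong concavity. Under the PL condition, Yang et al. (2022) prove the upper bound $\kappa$, with a different measure of the initial gap. Pan and Li (2026) prove the matching lower bound, and theirs is the closest work to ours. Ha (2026) shows that two-timescale descent–ascent with a fixed step-size ratio cannot improve on $\kappa^2$. Separate constants have been studied for strongly convex–strongly concave problems by Wang and Li (2020). The preprint arXiv:2612.50851 shows that their mixed term is necessary under nonlinear coupling.

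**Techniques.** Our outer hard function is that of Carmon et al. (2021). The strategy of inserting a slow dual block into each link is due to Li et al. (2021), and gated PL chains appear in Yue et al. (2023) and Pan and Li (2026). The new ingredient is a block that either player can finish, but neither quickly. Our algorithm builds on the contracting proximal method of Doikov and Nesterov (2020), together with an inequality close to the triangle scaling property of Hanzely et al. (2021). Lemma A.5 is a form of the classical fact, going back to Bernstein, that pure second derivatives control mixed differences up to a logarithm.

## 3 Methodology

This section describes the hard instances and the algorithm. Throughout, $c$ and $C$ denote positive absolute constants.

**Normalization.** Put $x=\sqrt{l_\omega}\,\omega$ and $y=\sqrt{l_\theta}\,\theta$. Both diagonal smoothness constants become $1$, the coupling constant becomes $K$, the PL constant becomes $1/\kappa$, and $\epsilon$ becomes $\epsilon/\sqrt{l_\omega}$. We use these units here and in the Appendix. We call $x$ primal and $y$ dual.

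**Masks.** Fix $\delta\in(0,1/10]$. For scalars $a,u$ and a vector $v$, define
$$M_\delta(a,u,v)=au\,(1-\rho)_+^2,\qquad \rho=\frac{u^2}{\delta^4a^2}+\frac{\|v\|^2}{\delta^2a^2},\tag{1}$$
with $M_\delta=0$ when $a=0$. The mask is *active* if $a\ne0$ and $\rho<1$. Subtracting it from a term $au$ hides the gradient in $u$ for as long as $u$ and $v$ are zero.

**Timers.** A timer $P$ has a scalar input $\lambda$, on which it depends only through a term $\lambda u$. It also has a *signal* $v$, a group of coordinates that takes $m$ queries to discover. We use two kinds.

A *spring* has dual variables $y=(w,p_1,\dots,p_m)$. With $a=w/m$, it is
$$S(\lambda;y)=\lambda w-\frac m2a^2-\frac12\sum_{t=1}^m(p_t-a)^2-\sum_{t=2}^mM_{1/10}(a,p_t,p_{t-1}).\tag{2}$$
Here $u=w$ and $v=p_m$.

A *relay* has primal variables $x_1,\dots,x_{3m}$, with $x_0=0$, and consists of $3m$ springs:
$$\sum_{k=1}^{3m}S(r_k;y^k),\qquad r_k=\frac{\lambda}{\sqrt m}\mathbf 1_{k\le m}-m(x_k-x_{k-1}).\tag{3}$$
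Here $u=m^{-1/2}\sum_{k\le m}w^k$ and $v=\big((x_k)_{k>2m},(p^k_m)_{k\le3m}\big)$.

**Remark.** A spring adds $m\lambda^2/2$ to the value function, and cancelling this term uses up primal smoothness. A relay adds nothing once its primal variables have adjusted, but it uses coupling of order $m$. Relays therefore allow long delays inside a much stiffer outer chain.

**Hard instances.** Take positive integers $T,m,n$ and $\chi>0$ with $\nu=m\chi^2\ge1$. The outer chain has primal variables $s_1,\dots,s_{T+1}$ and dual variables $z_0,\dots,z_T$. Link $i$ carries $2n$ timers $P_{ij}$ on disjoint variables, each with input $\lambda_i=\chi s_i/\sqrt n$. Put $V_i=(v_{i,n+1},\dots,v_{i,2n})$ and $\delta=1/200$, and define
$$L_i=\chi z_i(s_i-s_{i+1})-\frac{z_i^2}{2m}+\sum_{j=1}^{2n}P_{ij}-\sum_{j=2}^{2n}M_\delta(\lambda_i,u_{ij},v_{i,j-1})-M_\delta(\chi s_i,z_i,V_i),\tag{4}$$
$$f=\chi\nu^{-1/4}z_0(s_1-1)-\frac{z_0^2}{2m}+\sum_{i=1}^T\big(\Upsilon(s_i)+L_i\big),\qquad \Upsilon(s)=120\int_1^s\frac{t^2(t-1)}{1+t^2}\,dt.\tag{5}$$
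We use three versions.

- **Type I:** all timers and masks are omitted, and $n=1$.
- **Type II:** the timers are springs, $n=1$, $\chi=m^{-1/2}$, and $\sum_{i\le T}s_i^2$ is subtracted from $f$.
- **Type III:** the timers are relays and $\chi=1$.

**Algorithm.** Let $K\ge1$; weak coupling is treated in Appendix A.4. For a center $\bar x$, put
$$\phi(x,y)=f(x,y)+\|x-\bar x\|^2,\qquad F(x)=\max_y\phi(x,y).$$
We minimize $F$ in a geometry built from the objective itself. Given a starting pair $(x_0,y_0)$, let
$$h(x)=\max_y\big\{\phi(x,y)-\|y-y_0\|^2\big\}+\tau^2\|x-x_0\|^2,\tag{6}$$
and let $D(v',v)=h(v')-h(v)-\langle\nabla h(v),v'-v\rangle$. A primal update in this geometry costs about $K$ queries, so we make one only after every $b$ ascent steps.

The parameter $\xi$ is inverse polynomial in $K\kappa$ and is fixed in Appendix A.5. The others are
$$\tau=2+6\ln\tfrac1\xi,\quad b=\lfloor\min\{K,\kappa\}\rfloor,\quad q=9b,\quad N=\lceil12\tau\sqrt q\rceil,\quad J=\big\lceil\tfrac{4\kappa}b\ln\tfrac1\xi\big\rceil.$$

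> **Algorithm 1: Halve$(x_0,y_0)$**
>
> 1. Set $v_0=x_0$.
> 2. For $k=0,\dots,N-1$:
>    - Put $\alpha_k=2/(k+2)$ and $X(v)=(1-\alpha_k)x_k+\alpha_kv$.
>    - Put $G(v,y)=\phi(X(v),y)+q\alpha_k^2D(v,v_k)$.
>    - For $j=0,\dots,J$, compute $\tilde v_j\approx\arg\min_vG(v,y_j)$ by extragradient. Then obtain $y_{j+1}$ from $y_j$ by $b$ unit ascent steps on $G(\tilde v_j,\cdot)$.
>    - Set $v_{k+1}=\tilde v_J$ and $x_{k+1}=X(v_{k+1})$.
> 3. Return $x_N$ and the result of $\lceil\kappa\ln(1/\xi)\rceil$ unit ascent steps on $\phi(x_N,\cdot)$ from $y_0$.

The full method sets $\bar x$ to the current primal point, calls Halve $O(\log(2K\kappa))$ times in succession, and repeats.

## 4 Optimization

We consider differentiable $f:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$, with $d$ and $d'$ arbitrary.

**Assumption 4.1.** For all arguments,
$$\|\nabla_\omega f(\omega,\theta)-\nabla_\omega f(\omega',\theta')\|\le l_\omega\|\omega-\omega'\|+l_\times\|\theta-\theta'\|,$$
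$$\|\nabla_\theta f(\omega,\theta)-\nabla_\theta f(\omega',\theta')\|\le l_\times\|\omega-\omega'\|+l_\theta\|\theta-\theta'\|.$$

**Assumption 4.2.** The maximum defining $\Phi$ is attained, and $\|\nabla_\theta f\|^2\ge2\mu(\Phi-f)$ everywhere, where $0<\mu\le l_\theta$.

**Assumption 4.3.** $[\Phi(0)-\inf\Phi]+[\Phi(0)-f(0,0)]\le\Gamma$.

**Definition 4.1.** A query returns $f$ and $\nabla f$ at one point, and the first query is the origin. A query is *$\epsilon$-stationary* if $\|\nabla\Phi(\omega)\|\le\epsilon$. A method, possibly randomized, is *zero-respecting* if each query is supported on coordinates in which some earlier gradient was nonzero.

Let $\mathcal C(K,\kappa)$ be the last column of Table 1.

**Theorem 4.1 (lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $K\ge0$ and $\epsilon^2\le c\,l_\omega\Gamma/\kappa$. For every deterministic or zero-respecting method, there is an $f$ satisfying Assumptions 4.1–4.3 on which none of the first*
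$$c\,\mathcal C(K,\kappa)\,\frac{l_\omega\Gamma}{\epsilon^2}$$
*queries is $\epsilon$-stationary.*

**Theorem 4.2 (upper bound).** *Let $\epsilon^2\le l_\omega\Gamma/\kappa$. Under Assumptions 4.1–4.3, a deterministic zero-respecting method that knows the parameters makes an $\epsilon$-stationary query within*
$$O\Big(\mathcal C(K,\kappa)\,\frac{l_\omega\Gamma}{\epsilon^2}\,\log^4(2+K\kappa)\Big)$$
*queries. For $K\le\kappa^{-1/2}$, the logarithmic factor can be omitted.*

**Remark.** Exact gradients satisfy every variance bound, so Theorem 4.1 applies to SAM-SGA with any step sizes, perturbation radius and deterministic quantizer. In the unconstrained setting it shows how far the factor $\kappa^2$ of Zhu et al. can be improved by changing the method. Up to logarithms, the factor can be lowered to $\kappa$ for $\kappa^{-1/2}\le K\le1$, but only to $\kappa^{3/2}$ at $K=\kappa$. For $K\gg\kappa^{3/2}$, no method covered by the theorem achieves $\kappa^2$.

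**Remark.** For $K\ge\kappa$, the Type I instance is strongly concave. In this regime the PL class is therefore no harder for zero-respecting methods than the strongly concave class, up to logarithms. At $K=1$ the two classes differ by a factor of about $\sqrt\kappa$.

The proofs are in the Appendix.

## 5 Conclusion

We have determined, up to logarithms, how the deterministic complexity of unconstrained nonconvex-PL minimax optimization depends on all three smoothness constants. The complexity stays at $\kappa$ throughout $\kappa^{-1/2}\le K\le1$. It then grows as $\kappa\sqrt K$ until it meets the strongly concave bound at $K=\kappa$.

## Limitations

The lower bound needs high dimension and does not cover randomized methods that are not zero-respecting. The upper bound uses exact gradients and full-precision iterates, so we do not determine the optimal noise term or quantization floor. Zhu et al. also assume that $\theta$ lies in a bounded set. We omit this assumption, since their algorithm does not project and their PL bound does not involve the diameter. We report no experiments.

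## A Appendix

### A.1 Consequences of the PL Condition

Write $e(x,y)=\Phi(x)-f(x,y)$. The following facts are standard.

**Lemma A.1.**

1. $\frac12\|\nabla_yf\|^2\le e\le\frac\kappa2\|\nabla_yf\|^2$.
2. *A run of $b$ unit ascent steps multiplies $e$ by at most $(1-1/\kappa)^b$. If it increases $f$ by $\gamma$, it moves $y$ by at most $\sqrt{2b\gamma}$.*
3. *The whole ascent path has length at most $\sqrt{8\kappa e}$ and converges to a maximizer.*
4. *For every maximizer $y^*$ at $x$, $\nabla\Phi(x)=\nabla_xf(x,y^*)$. Moreover $\|\nabla\Phi-\nabla_xf\|\le K\sqrt{8\kappa e}$, and $\nabla\Phi$ is Lipschitz with constant $L_\Phi=1+2\kappa K^2$.*

*Proof.* A step with gradient $g_t$ gains at least $\frac12\|g_t\|^2\ge e_t/\kappa$. Together with Cauchy–Schwarz, this gives 1 and 2. Also
$$\sqrt{e_t}-\sqrt{e_{t+1}}\ge\frac{\|g_t\|^2}{4\sqrt{e_t}}\ge\frac{\|g_t\|}{\sqrt{8\kappa}},$$
which gives 3.

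By 1, $0\le e(x+u,y^*)\le\frac\kappa2K^2\|u\|^2$. This proves the formula for $\nabla\Phi$. The two remaining bounds follow by applying 3 at $(x,y)$ and at $(x+u,y^*)$. ∎

### A.2 Masks and Timers

**Lemma A.2.** *The gradient of $M=M_\delta$ is Lipschitz with a constant depending only on $\delta$. An inactive mask has zero value and zero gradient. An active mask satisfies*
$$\|v\|<\delta|a|,\quad |M|\le\delta^2a^2,\quad |\partial_aM|,\,|\partial_uM|\le|a|,\quad \nabla_vM=\vartheta v\ \text{ with }|\vartheta|\le2.$$
*Finally, $\partial_uM(a,0,0)=a$.*

*Proof.* On the active set put $\rho_u=u^2/(\delta^4a^2)\le\rho$. Then
$$\partial_uM=a\big[(1-\rho)^2-4\rho_u(1-\rho)\big],\quad \partial_aM=u\big[(1-\rho)^2+4\rho(1-\rho)\big],\quad \vartheta=-\frac{4u(1-\rho)}{\delta^2a}.$$
The bounds follow from $|u|\le\delta^2|a|\sqrt\rho$. The gradient extends continuously by zero outside the active set. On the active set, $M$ is $a^2$ times a fixed polynomial in the bounded quantities $u/a$ and $\|v/a\|^2$. Its Hessian is therefore bounded independently of the dimension. ∎

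We assign a positive integer *level* to each coordinate. A function is *blocked at level $\ell$* if its partial derivatives in the coordinates of level $\ell$ vanish whenever all coordinates of level at least $\ell-1$ vanish.

In a spring, $w$ has level $1$ and $p_t$ has level $t$. In a relay, put $\ell(k)=\min\{m,\max\{1,k-m\}\}$. Then $x_k$ and $w^k$ have level $\ell(k)$, and $p_t^k$ has level $\max\{t,\ell(k)\}$. In both timers, $u$ involves only level $1$ and the signal $v$ involves only level $m$.

**Lemma A.3.** *Let $P$ be either timer, and let $g=\|\nabla_yP\|$.*

1. *$P$ is affine in $\lambda$ and the primal variables, is $C$-smooth in $y$, and tends to $-\infty$ as $\|y\|\to\infty$.*
2. *$\max_yP$ equals $m\lambda^2/2$ for a spring and $m\|r\|^2/2$ for a relay. Also $\max_yP-P\le50mg^2$.*
3. $|\lambda|\le23g+3\|v\|$.
4. *$P-\lambda u$ is blocked at every level.*

*Proof for a spring.* The linear map $y\mapsto(a,p_t,p_{t-1})_{t=2}^m$ has norm at most $\sqrt2$, and the masks total at most $ma^2/100$ in absolute value. This gives 1.

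Suppose some mask is active, and let $t$ be the first one. Then $|p_{t-1}|<|a|/10$, and mask $t-1$ is inactive or absent. Hence
$$g\ge|\partial_{p_{t-1}}S|\ge|a|-3|p_{t-1}|\ge|a|/2.$$
So in all cases, every mask has absolute value at most $4g^2$ and partial derivatives at most $2g$ in absolute value.

The formula for $\partial_{p_t}S$ now gives $|p_t-a|\le5g$ for every $t$. Writing $M_t$ for the mask with index $t$, we have
$$\partial_wS=\lambda-a+\frac1m\sum_t(p_t-a)-\frac1m\sum_t\partial_aM_t.$$
Thus $|\lambda-a|\le8g$ and $|\lambda-p_m|\le13g$, which proves 3. Furthermore,
$$\Big|\frac m2\lambda^2-S\Big|=\Big|\frac m2(a-\lambda)^2+\frac12\sum_t(p_t-a)^2+\sum_tM_t\Big|\le50mg^2.$$
A maximizer exists by 1 and has $g=0$, so 2 follows.

For 4, the gradient of $S-\lambda w$ vanishes at $y=0$. If $t\ge2$ and $p_t=p_{t-1}=0$, then $\partial_{p_t}S=a-a=0$.

*Proof for a relay.* Parts 1 and 2 follow by summing over the springs. The bound $|\lambda-p_m|\le13g$, applied to each spring, gives $\|r\|\le13g+\|v\|$. Some $t>2m$ has $|x_t|\le\|v\|/\sqrt m$, and
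$$\sum_{k\le t}r_k=\sqrt m\,\lambda-mx_t.$$
Hence $|\lambda|\le\sqrt3\|r\|+\|v\|$, which gives 3.

For 4, set $\lambda=0$. The derivative in $x_k$ is linear in $w^k$ and $w^{k+1}$. The derivative in $w^k$ vanishes when $y^k$, $x_k$ and $x_{k-1}$ vanish. The derivative in $p_t^k$ vanishes when $y^k=0$, which covers $t\le\ell(k)$. It also vanishes when $p_t^k=p_{t-1}^k=0$, which covers $t>\ell(k)$. ∎

### A.3 Lower Bound

We use two known results.

**The outer chain** (Carmon et al., 2021, Lemmas 2 and 3, with their parameters $r=1$ and $\mu=1/\nu$). The derivative $\Upsilon'$ is $C$-Lipschitz, $\Upsilon'(0)=0$, $\Upsilon\ge0$ and $\Upsilon(0)\le10$. For $\nu\ge1$, the function
$$\Phi_0(s)=\frac{\sqrt\nu}2(s_1-1)^2+\frac\nu2\sum_{i=1}^T(s_{i+1}-s_i)^2+\sum_{i=1}^T\Upsilon(s_i)$$
satisfies $\|\nabla\Phi_0(s)\|>\nu^{1/4}/4$ whenever $s_T=s_{T+1}=0$.

**The resisting oracle** (Pan and Li, 2026, Lemma 2.2, following Carmon et al., 2020). Fix a deterministic method, a smooth $f$ and a finite horizon. There are matrices $U,V$ with orthonormal columns such that the method's queries on $f(U^\top x,V^\top y)$, mapped by $(U^\top,V^\top)$, form a zero-respecting sequence for $f$ up to that horizon.

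This transformation preserves Assumptions 4.1–4.3 and $\|\nabla\Phi\|$. It therefore suffices to treat zero-respecting methods.

**Lemma A.4.** *Let $(K_0,B)$ equal $(\chi,1)$, $(m^{-1/2},m)$ and $(m,mn)$ for Types I, II and III respectively. There is an absolute constant $C_0\ge1$ such that:*

1. *The diagonal smoothness constants of $f$ are at most $C_0$, and its coupling constant is at most $C_0K_0$.*
2. *The maximum over the dual variables is attained, and $\Phi-f\le\frac12C_0mn\|\nabla_yf\|^2$.*
3. *The gap in Assumption 4.3 is at most $\sqrt\nu+10T$. If $s_T=s_{T+1}=0$, then $\|\nabla\Phi\|>\nu^{1/4}/11$.*
4. *The first $(T-1)B$ queries of a zero-respecting method have $s_T=s_{T+1}=0$.*

*Proof of 1.* Type I is immediate. In the other types $\chi\le1$. The linear map from all variables to the list of mask arguments in (4) has bounded norm. Indeed, $2n\lambda_i^2=2\chi^2s_i^2$, the $u_{ij}$ are unit functionals on disjoint blocks, and each signal is used at most twice. The sum of these masks is therefore jointly $C$-smooth.

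In Type III, the timers are affine in the primal variables and contribute coupling at most $2m+C$. In Type II, the terms containing dual variables form a $C$-smooth function of $(\chi s,y)$, so the coupling is at most $C\chi$.

*Proof of 2.* Different links have disjoint dual variables. Fix a link, drop the index $i$, and let $g$ be the norm of its dual gradient.

Suppose one of the masks displayed in (4) is active. Then some $j$ has $\|v_j\|<\delta|\lambda|$. For the last mask, this follows from $\|V\|^2<\delta^2n\lambda^2$. Take the smallest such $j$.

The mask containing $u_j$ is then inactive or absent. At most two other masks of (4) involve timer $j$, and they do so only through $v_j$. Hence $\|\nabla_yP_j\|\le g+4\|v_j\|$. Lemma A.3 gives
$$|\lambda|\le23g+95\delta|\lambda|,\qquad\text{so}\qquad|\lambda|\le46g.$$
By Lemma A.2, in all cases the masks of (4) have total absolute value at most $Cng^2$ and total dual gradient of norm at most $C\sqrt n\,g$.

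Let $L^0$ be the link without these masks. Lemma A.3 gives
$$0\le\max L^0-L^0\le50m\|\nabla_yL^0\|^2\le Cmng^2.$$
Therefore $|\max L^0-L|\le Cmng^2$.

For fixed primal variables the masks of (4) are bounded, so $L$ attains its maximum, and $g=0$ there. Thus $\max L=\max L^0$. Summing over the links and the term in $z_0$ proves 2.

*Proof of 3.* We have just shown that the masks do not change the maximum. In Type I this gives $\Phi=\Phi_0$. The same holds in Type II, where the two springs of link $i$ contribute exactly the subtracted term $s_i^2$. In Type III,
$$\Phi=\Phi_0(s)+\frac m2\sum_{i,j}\|r_{ij}\|^2.$$

Put $\zeta_k=\min\{k,m\}/m^{3/2}$, so that $\|\zeta\|^2\le3$. Consider the direction that increases $s_i$ by $1$ and the primal vector of each relay of link $i$ by $\zeta/\sqrt n$. It leaves every $r_{ij}$ unchanged and has squared norm at most $7$. These directions have disjoint supports for different $i$. Hence $\|\nabla\Phi_0\|\le\sqrt7\|\nabla\Phi\|$, and the gradient bound follows from $4\sqrt7<11$.

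In all types, $\Phi\ge0$, $\Phi(0)\le\sqrt\nu/2+10T$ and $\Phi(0)-f(0,0)=\sqrt\nu/2$. This bounds the gap.

*Proof of 4.* Give $s_i$ and $z_{i-1}$ the level $\ell_i=1+(i-1)B$. Shift the levels of timer $(i,j)$ by $\ell_i+(j-1)m$. We claim that $f$ is blocked at every level $\ell\ge2$. For Type I this is immediate. For the other types, suppose all coordinates of level at least $\ell-1$ vanish, and consider a coordinate of level $\ell$.

- If it is $s_i$, then $s_i$, $z_{i-1}$, $z_i$ and all timer variables of link $i$ vanish. The derivative is zero.
- If it is $z_i$, then $z_i$, $s_{i+1}$ and $V_i$ vanish. The derivative is $\chi s_i-\chi s_i=0$.
- If it belongs to timer $(i,j)$, then $P_{ij}-\lambda_iu_{ij}$ contributes zero by Lemma A.3. The mask terms $\vartheta v$ contribute zero because the coordinate itself is zero. A contribution through $u_{ij}$ arises only at the timer's first level. For $j=1$ it is zero because $s_i=0$. For $j\ge2$ we have $u_{ij}=0$ and $v_{i,j-1}=0$, so the mask cancels $\lambda_i$.

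By induction, query number $t+1$ is supported on levels at most $t$. Since $s_T$ has level $1+(T-1)B$, part 4 follows. ∎

**Proof of Theorem 4.1.** Replace $f$ by
$$C_0^{-1}\sigma^2f(x/\sigma,y/\sigma),\qquad \sigma=11C_0\,\epsilon\,\nu^{-1/4}.$$
The diagonal constants are now at most $1$, the coupling is at most $K_0$, and the PL constant is at least $1/(C_0^2mn)$. The gradient in Lemma A.4(3) exceeds $\epsilon$, and the gap is at most $121C_0\epsilon^2(1+10T/\sqrt\nu)$.

If $\epsilon^2\le c\Gamma$, we can therefore take $T\ge2$ of order $\sqrt\nu\,\Gamma/\epsilon^2$. The number of queries needed is then at least
$$c\,B\sqrt\nu\ \Gamma/\epsilon^2.\tag{7}$$

Set $\kappa_0=C_0^2$ and $\kappa'=\kappa/\kappa_0\ge1$. There are four cases.

- **$K\ge\kappa'$.** Use Type I with $\chi=K$ and $m=\lfloor\kappa'\rfloor$. Then $B\sqrt\nu\asymp K\sqrt\kappa\asymp\mathcal C$.
- **$1\le K\le\kappa'$.** Use Type III with $m=\lfloor K\rfloor$ and $n=\lfloor\kappa'/m\rfloor$. Then $B\sqrt\nu=mn\sqrt m\asymp\kappa\sqrt K$.
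- **$1/\kappa\le K\le1$.** Put $m=\lfloor\kappa'\rfloor$ and $\beta=\min\{1,K\sqrt m\}$. Build Type II for accuracy $\epsilon/\beta$, and substitute $\beta x$ for $x$. The coupling is at most $\beta/\sqrt m\le K$. Since $\beta^2$ is at least a constant times $1/\kappa$, the hypothesis on $\epsilon$ permits this accuracy. Now (7) gives the factor $m\beta^2\asymp\min\{\kappa,K^2\kappa^2\}$.
- **$K\le1/\kappa$.** Use $f=\Phi_0$ with $\nu=1$, independent of $y$ and scaled in the same way. Each query reveals at most one new $s_i$, which gives the factor $1$. ∎

### A.4 Upper Bound for Weak Coupling

**Proof of Theorem 4.2 for $K\le\kappa^{-1/2}$.** By increasing $K$ if necessary, assume $K\ge1/\kappa$. Put $p=K^2\kappa\le1$. A round starts at $(x,y)$ and has two parts.

1. Run gradient descent with step $1/13$ on $f(\cdot,y)+6p\|\cdot-x\|^2$, starting from $x$, until its gradient has norm at most $\epsilon/2$. Let $x'=x+u$ be the result and $I$ the number of steps.
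2. Take $\lceil3\kappa\rceil$ unit ascent steps at $x'$, reaching $y'$.

Write $e=e(x,y)$. By Lemma A.1(4), the function $\sqrt{e(\cdot,y)}$ is $\sqrt{2p}$-Lipschitz. Hence
$$e(x',y)\le2e+4p\|u\|^2,\qquad e(x',y')\le e(x',y)/20.$$
The function in part 1 is $13$-smooth, so
$$f(x',y)\le f(x,y)-6p\|u\|^2-I\epsilon^2/104.$$
It follows that the potential $\Phi+3e$ decreases in the round by at least $e+p\|u\|^2+I\epsilon^2/104$. Its total decrease is at most $3\Gamma$. On the other hand,
$$\|\nabla\Phi(x')\|\le\frac\epsilon2+12p\|u\|+\sqrt{8p\,e(x',y)}\le\frac\epsilon2+C\sqrt{p\,(e+p\|u\|^2)}.$$

So an $\epsilon$-stationary point is queried within $1+Cp\Gamma/\epsilon^2$ rounds, and the descent steps number $O(\Gamma/\epsilon^2)$ in total. The cost is $O(\kappa+(1+p\kappa)\Gamma/\epsilon^2)$. The first term is absorbed because $\kappa\le\Gamma/\epsilon^2$. ∎

### A.5 Upper Bound for Strong Coupling

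Assume $K\ge1$. For $p=(x,y)$, write
$$d_p(u)=\nabla_yf(x+u,y)-\nabla_yf(x,y).$$
This quantity is the same for $f$ and $\phi$. It can be as large as $K\|u\|$. The next lemma shows that it varies little with the base point and the scale, regardless of $K$.

**Lemma A.5.** *Let $0<\xi\le\alpha\le1$ and $\tau=2+6\ln(1/\xi)$. For all $p,p',u$,*
$$\|\alpha^{-1}d_{p'}(\alpha u)-d_p(u)\|\le\tau\|u\|+3\xi\|p-p'\|.$$

*Proof.* Assume $u\ne0$. Let $v=u/\|u\|$, and let $w$ be any unit dual vector. Define
$$\varphi(s,t)=f(x+sv,y+tw)-f(x+sv,y)-f(x,y+tw)+f(x,y),\qquad Q_s(p)=\frac{\varphi(s,s)}{s^2}.$$
The function $\varphi$ vanishes on both axes and is $2$-smooth in each argument separately. Taylor's formula shows that $s\,\partial_1\varphi(s,s)$, $s\,\partial_2\varphi(s,s)$ and $s\,\partial_2\varphi(s,0)$ each differ from $\varphi(s,s)$ by at most $s^2$.

The first two estimates give $|s\,\partial_sQ_s|\le2$. Together with the third, this yields
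$$|Q_s(p)-Q_t(p)|\le2|\ln(s/t)|,\qquad |Q_s(p)-s^{-1}\langle d_p(sv),w\rangle|\le1.$$

A shift of $x$ by $a$ changes each of the two differences in direction $v$ that make up $\varphi(t,t)$ by at most $t\|a\|$. The symmetric statement holds for a shift of $y$. Hence
$$|Q_t(p)-Q_t(p')|\le3\|p-p'\|/t.$$

Take $s=\|u\|$ and $t=s/\xi$, and compare $Q_{\alpha s}(p')$, $Q_t(p')$, $Q_t(p)$ and $Q_s(p)$ in turn. Multiplying by $s$ and maximizing over $w$ proves the lemma. ∎

The functions $\phi(\cdot,y)$ and $F$ are $1$-strongly convex. Let $x^*$ minimize $F$, put $F^*=F(x^*)$, and define
$$\mathcal E(x,y)=F(x)-F^*+e(x,y).$$

**Lemma A.6.** *There are absolute constants $C_1,Z_0$ with the following property. With $Z=\max\{K\kappa,Z_0\}$ and $\xi=Z^{-C_1}$, Algorithm 1 at least halves $\mathcal E$ and uses $O(\mathcal C(K,\kappa)\log^3Z)$ queries.*

*Proof.* The procedure only forms fixed linear combinations of points and gradients. It therefore commutes with translations and with the rescaling $\sigma^2\phi(\cdot/\sigma)$. So we may assume $(x_0,y_0)=0$ and $\mathcal E(0,0)\le1$, and it suffices to show that the output has $\mathcal E\le1/2$.

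Assume $\tau\le Z$. We write $\Pi$ for a nonnegative quantity bounded by a fixed power of $Z$ whose exponent does not depend on $C_1$. At the end we choose $C_1$ to make the terms $\Pi\sqrt\xi$ below as small as required, and then $Z_0$ to ensure $\tau\le Z$.

We have $N,J\le\Pi$, and hence $\alpha_k\ge1/N\ge\xi$. Strong convexity gives $\|x^*\|\le\sqrt2$, so Lemma A.1 gives $\|\nabla\phi(0,0)\|\le\Pi$.

*Step 1: the geometry.* The function maximized in (6) is $1$-strongly concave and $3$-smooth in $y$. Its maximizer $y(v)$ has norm at most $\sqrt2+K\|v\|$, and $\nabla h$ is $\Pi$-Lipschitz.

Put $u=v'-v$ and $d=d_{(v,y(v))}(u)$. The dual gradient of that function at $(v',y(v))$ equals $d$. Therefore
$$\tau^2\|u\|^2+\tfrac16\|d\|^2\le D(v',v)\le(\tau^2+\tfrac32)\|u\|^2+\tfrac12\|d\|^2.\tag{8}$$
Lemma A.5 and Cauchy–Schwarz now give, for $\|p\|,\|v\|\le\Pi$, for $\alpha\in[\xi,1]$ and for every $v'$,
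$$\|d_p(\alpha(v'-v))\|\le3\alpha\sqrt{D(v',v)}+\Pi\xi.\tag{9}$$

By Lemma A.1 there is a maximizer $y^*$ at $x^*$ with $\|y^*\|\le\Pi$. Since $\nabla_x\phi(x^*,y^*)=0$,
$$1\ge F(0)-F^*\ge\tfrac12\|x^*\|^2+\tfrac12\|\nabla_y\phi(0,y^*)\|^2.$$
The last gradient equals $-d_{(0,y^*)}(x^*)$. Lemma A.5 therefore gives $\|d_{(0,y(0))}(x^*)\|\le\sqrt2(1+\tau)+1$. By (8) and $\tau\ge2$,
$$D(x^*,0)\le7\tau^2.\tag{10}$$

*Step 2: one primal update.* Fix $k$, write $\alpha=\alpha_k$, and assume $\|x_k\|,\|v_k\|\le5$. Let $\|y\|\le\Pi$. The minimizer of $G(\cdot,y)$ is the primal part of the saddle point of
$$(v,y')\mapsto\frac{\phi(X(v),y)}{q\alpha^2}+\phi(v,y')-\|y'\|^2+\tau^2\|v\|^2-\langle\nabla h(v_k),v\rangle.$$
In the variables $(\tau v,y')$, this function is $1$-strongly convex–concave and $\Lambda$-smooth with $\Lambda=O(1+K/\tau)$. Its saddle point has norm at most $\Pi$.

On such a function, extragradient reduces the distance to the saddle point by a factor $\xi$ in $O(\Lambda\log(1/\xi))$ steps (Mokhtari et al., 2020). The vector $\nabla h(v_k)$ is computed to error $\Pi\xi$ by $O(\tau)$ ascent steps of size $1/3$ in (6). This error moves the saddle point by at most $\Pi\xi$. Thus $O(K+\tau)$ queries give the minimizer to error $\Pi\xi$.

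*Step 3: the inner loop.* Let $\bar G=\max_yG$ have minimizer $\hat v$. Put
$$\psi(y)=\min_vG(v,y),\qquad \varepsilon_j=\bar G(\hat v)-\psi(y_j)\ge0.$$
Then $\varepsilon_0\le\Pi$. We show by induction that
$$\|y_j\|\le R:=\sqrt{2b(J+1)(2\varepsilon_0+1)}.$$
The radius $R$ is at most $\Pi$ and does not depend on $j$.

Assume this bound up to index $j$. Let $v$ be the exact minimizer of $G(\cdot,y_j)$, so that $\|\tilde v_j-v\|\le\Pi\xi$. Let $\gamma_j$ be the gain of the $b$ ascent steps, and put $\varsigma=\|y_{j+1}-y_j\|$. Lemma A.1 and $b\le\kappa$ give
$$\varsigma\le\Pi,\qquad \varsigma^2\le2b\gamma_j,\qquad \gamma_j\ge\frac b{2\kappa}\big(\bar G(\tilde v_j)-\psi(y_j)\big)-\Pi\xi.$$

For every $v'$, convexity of $\phi(\cdot,y_j)$ and optimality of $v$ give
$$G(v',y_j)\ge\psi(y_j)+q\alpha^2D(v',v).$$
Integrate $\nabla_y\phi(X(v'),\cdot)-\nabla_y\phi(X(\tilde v_j),\cdot)$ along the segment from $y_j$ to $y_{j+1}$, and use (9). This gives
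$$G(v',y_{j+1})-G(v',y_j)\ge\gamma_j-3\alpha\varsigma\sqrt{D(v',v)}-\Pi\xi.$$
Add the last two inequalities. The terms containing $D$ sum to at least $-9\varsigma^2/(4q)\ge-\gamma_j/2$. Minimizing over $v'$ yields
$$\varepsilon_{j+1}\le\varepsilon_j-\frac{\gamma_j}2+\Pi\xi\le\Big(1-\frac b{4\kappa}\Big)\varepsilon_j-\frac b{4\kappa}\big(\bar G(\tilde v_j)-\bar G(\hat v)\big)+\Pi\xi.\tag{11}$$

The first inequality in (11) gives $\sum_{i\le j}\gamma_i\le2\varepsilon_0+1$. By Cauchy–Schwarz, $\|y_{j+1}\|\le R$, which closes the induction.

The second inequality gives $\varepsilon_J\le\Pi\xi$. Applied at $j=J$, where $\varepsilon_{J+1}\ge0$, it also gives $\bar G(\tilde v_J)-\bar G(\hat v)\le\Pi\xi$. Since $\bar G$ is $2q\alpha^2\tau^2$-strongly convex,
$$\|v_{k+1}-\hat v\|\le\Pi\sqrt\xi.\tag{12}$$

*Step 4: the outer loop.* Optimality of $\hat v$ and convexity of $F$ give
$$\bar G(\hat v)+q\alpha_k^2D(x^*,\hat v)\le\bar G(x^*)\le(1-\alpha_k)F(x_k)+\alpha_kF^*+q\alpha_k^2D(x^*,v_k).$$
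Define
$$\Psi_k=\frac{1-\alpha_k}{\alpha_k^2}\big(F(x_k)-F^*\big)+qD(x^*,v_k).$$
By (10) and $\alpha_0=1$, we have $\Psi_0\le7q\tau^2$.

Suppose $\Psi_k\le8q\tau^2$. The first display of this step and (8) then give $\|\hat v-x^*\|^2\le8$. Using $\bar G(\hat v)\ge F(X(\hat v))$ and (12), we obtain
$$\Psi_{k+1}\le\alpha_k^{-2}\big(F(x_{k+1})-F^*\big)+qD(x^*,v_{k+1})\le\Psi_k+\Pi\sqrt\xi.$$
The first inequality uses $(1-\alpha_{k+1})/\alpha_{k+1}^2\le\alpha_k^{-2}$.

The errors over all $N$ steps total at most $1$, so the middle expression stays below $8q\tau^2$. By (8), $\|v_{k+1}\|\le\sqrt8+\sqrt2<5$. The same bound holds for the convex combination $x_{k+1}$. This justifies, inductively, the assumption made in Step 2. Finally,
$$F(x_N)-F^*\le\frac{32q\tau^2}{(N+1)^2}\le\frac14.$$
Since $e(x_N,0)\le\Pi$, the last ascent run leaves $e\le\Pi\xi\le1/4$. The output therefore has $\mathcal E\le1/2$.

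The number of queries is
$$O\big(NJ(K+\tau+b)+\kappa\tau\big)=O\big(\tau^3K\kappa/\sqrt b\big)=O\big(\mathcal C(K,\kappa)\log^3Z\big).\qquad∎$$

**Proof of Theorem 4.2 for $K\ge\kappa^{-1/2}$.** If $K<1$, replace it by $1$. This leaves $\mathcal C$ unchanged and changes the logarithm by at most a constant factor.

At the current pair $(x,y)$, set $\bar x=x$ and write $\mathcal E=\mathcal E(x,y)$. Call Algorithm 1 $\lceil\log_2(2L_\Phi^2)\rceil$ times. The result $(x^+,y^+)$ satisfies $\mathcal E^+\le\mathcal E/(2L_\Phi^2)$. Since $\Phi\le F$ and $F(x)=\Phi(x)$,
$$\Phi(x^+)+e(x^+,y^+)\le F^*+\mathcal E^+\le\Phi(x)+e(x,y)-\mathcal E/2.$$
By Assumption 4.3, the values $\mathcal E$ over all centers sum to at most $2\Gamma$.

Also $\nabla\Phi(x^*)=2(x-x^*)$, so strong convexity of $F$ gives
$$\|\nabla\Phi(x^+)\|\le2\sqrt{2\mathcal E}+L_\Phi\sqrt{2\mathcal E^+}\le4\sqrt{\mathcal E}.$$
The squared gradient norms at the points $x^+$ therefore sum to at most $32\Gamma$. One of the first $\lceil32\Gamma/\epsilon^2\rceil$ of these points is $\epsilon$-stationary, and each of them is queried. By Lemma A.6, each costs $O(\mathcal C(K,\kappa)\log^4(2+K\kappa))$ queries.

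In both algorithms, each primal or dual query is a linear combination of earlier gradients in the same block. Both are therefore zero-respecting. ∎
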